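\documentclass[11pt,a4paper]{article}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def \QED{\hspace*{\fill}\mbox{\rule[0pt]{0.7em}{0.7em}}}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\bf Optimal Rates for Blind Macro Calibration of Smooth Monotone Sensors under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a network of nonlinear sensors can calibrate itself. Each of $n$ sensors takes $T$ readings of a common unknown $d$-dimensional signal which covers its range evenly. The responses are unknown, strongly monotone and H\"older smooth of known order $s\ge 1$. Given the signal, the noise is independent over sensors and time, with zero mean and bounded variance. Its distribution is unknown and may depend on the signal. It is proved that the minimax root mean square error of the calibration functions, at interior points of the range, is of order
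\[ T^{-s/(2s+d)}+\big[n\log(e+Tn^{-s-d/2})\big]^{-s/2}+n^{-s}. \]
Hence blind calibration matches calibration against known stimuli, up to a constant factor, exactly when $n$ is at least of order $T^{2/(2s+d)}$. In the worst case, no record length brings the error below order $n^{-s}$. The rate is attained by an instrumental variable algorithm whose instruments are products of factors supplied by individual sensors. On a strongly connected network with error-free links, it needs on average $O((\log T)^{d/2})$ real numbers per link and sample. Upper bounds are also given for two models of lossy links and two models of spatially varying signals.
\end{abstract}

\section{Introduction}

Large sensor networks are rarely calibrated device by device against known stimuli (\emph{micro calibration}). In \emph{blind macro calibration} the deployed sensors instead correct one another while they observe an unknown signal \cite{whcu,bmep,balnow}. Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} solved this problem for \emph{affine} sensors by output synchronization over directed lossy networks (see also \cite{ssj18,review}). They observed that measurement noise makes the gains of a gradient scheme decay, and removed this bias by using delayed readings as \emph{instrumental variables}. For affine sensors and a correlated signal, two nodes already determine their relative calibration, so the size of the network plays no essential role. Real responses are often nonlinear, and real noise often varies with the signal level. The basic question then arises again: can a network replace the calibration laboratory, and how large must it be?

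Statistically, this is a nonparametric errors-in-variables problem. With one regressor and known Gaussian noise the optimal rates are logarithmic \cite{fantruong}. A fixed number of measurements identifies such models under injectivity conditions \cite{husch}, or under conditions which include independence of noise and signal \cite{gassiat}. Partial identification under curvature bounds is studied in \cite{ogut}. Douglas \cite{douglas} and Williams \cite{williams} proved identification in the limit of many binary measurements. Feng \cite{feng} showed that the noise-free readings of a large nonlinear factor model can be estimated at the rate of ordinary nonparametric regression. These last three approaches rest on locating the individual signal samples, which in general cannot be done more accurately than $n^{-1/2}$. The finer scales $1/n$ and $(n\log T)^{-1/2}$ were found by Tian, Kong and Valiant \cite{tkv} and by Vinayak \emph{et al.} \cite{vkvk}, in estimating the distribution of the biases of $T$ coins tossed $n$ times each. In our terms, their sensors are identical and completely known.

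Here we find the order of the \emph{minimax calibration error} when the sensors all differ and neither their responses nor their noise distributions are known. We assume smooth, strongly monotone responses, conditionally independent noise of bounded variance, and a persistently exciting signal, which may be deterministic or nonstationary. For smoothness $s$ and dimension $d$, the error at interior signal levels is of order $r(n,T)^s$, where
\begin{equation}\label{rate}
r(n,T)=T^{-1/(2s+d)}+\big[n\log(e+Tn^{-s-d/2})\big]^{-1/2}+n^{-1}.
\end{equation}
The upper and lower bounds agree up to constants for all $n\ge2$ and all sufficiently large $T$. They hold whether the sensors are aligned to their average or to a single noisy reference. The first term gives the error of micro calibration \cite{stone}. Macro calibration achieves it if and only if $n$ is at least of order $T^{2/(2s+d)}$, and this threshold is the same for known Gaussian noise. Smaller networks gain only logarithmically from longer records, and the gain stops at order $n^{-s}$. To our knowledge, no matching bounds were available for this problem.

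The main tool is an instrument which is \emph{affine in each reading}, so that its expectation does not involve the noise distributions. Unbiased estimation by products of independent measurements is a classical device (see \cite{hausman,tkv}), and the Fourier synthesis we use comes from deconvolution kernels \cite{fantruong}. The new point is that such products, after centering and windowing, select signal levels with resolution up to $1/n$, although the factors have different unknown responses. Unlike the scheme in \cite{ssj}, the algorithm is not a consensus recursion. It accumulates sums and products along spanning trees, and it uses $n$, $T$ and the constants in the assumptions.

Section 2 states the problem and the algorithm, and Section 3 bounds its error. Section 4 proves optimality and makes the comparison with micro calibration. Section 5 treats communication and spatially varying signals. All lemmas are proved in the Appendix.

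\subsection{Notation and some Definitions}

We write $|\cdot|$ for the Euclidean norm and for the size of a finite set, $\iota$ for the imaginary unit, and $e_1$ for the first coordinate vector. Let $\mathcal X=[0,1]^d$ and $\mathcal X_0=[\frac14,\frac34]^d$. Cubes have sides parallel to the axes.

Fix $s\ge1$ and put $m=\lceil s\rceil-1$. Multi-indices $\alpha,\beta$ have order at most $m$. The norm $\|g\|_s$ is the largest of the suprema on $\mathcal X$ of the partial derivatives of $g$ of orders $0,\ldots,m$ and of the H\"older constants, with exponent $s-m$, of those of order $m$.

A single constant $K\ge4^{d+1}$ serves in all assumptions, and $H=K(1+\sqrt d)$. The letter $C$ denotes positive constants which depend only on $d,s,K$ and may change from line to line.

\section{Problem Formulation and the Main Algorithm}

Sensors $j=1,\ldots,n$ observe a signal $x(t)\in\mathcal X$ and produce the readings
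\begin{equation}\label{model}
y_j(t)=h_j(x(t))+\eta_j(t)\in\mathbb R^d,\qquad t=1,\ldots,T.
\end{equation}
The model of \cite{ssj} has $d=1$ and affine $h_j$. Larger $d$ covers multi-axis and cross-sensitive devices. We assume the following.

A1) Each $h_j:\mathbb R^d\to\mathbb R^d$ satisfies $|h_j(0)|\le K$, $\|h_j\|_s\le K$ and, for all $x,x'$,
\[ |h_j(x)-h_j(x')|\le K|x-x'|,\qquad (h_j(x)-h_j(x'))^\top(x-x')\ge |x-x'|^2/K. \]

A2) Given the whole signal record, the vectors $\eta_j(t)$ are mutually independent, with zero mean and $E|\eta_j(t)|^2\le K^2$.

A3) With probability at least $1-K/T$, all time intervals $I\subset\{1,\ldots,T\}$ and cubes $\mathcal Q\subset\mathcal X$ with $|I|\,{\rm vol}\,\mathcal Q\ge T^{1/(d+2)}$ satisfy
\begin{equation}\label{pe}
K^{-1}|I|\,{\rm vol}\,\mathcal Q\le|\{t\in I:x(t)\in\mathcal Q\}|\le K|I|\,{\rm vol}\,\mathcal Q.
\end{equation}

By A1), $|h_j|\le H$ on $\mathcal X$, and $h_j$ is a bijection of $\mathbb R^d$ with a $K$-Lipschitz inverse. For a group $G$ of sensors, $y_G$, $h_G$ and $\eta_G$ denote averages over $G$; the map $h_G$ again satisfies A1). Under A2), the noise distribution may vary arbitrarily with the sensor, the time and the signal.

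Assumption A3) expresses persistent excitation. It holds for an i.i.d. uniform signal once $T\ge T_0(d)$. Indeed, a cube of side $a$ contains a dyadic cube of side at least $a/4$ and is covered by $2^d$ dyadic cubes of side at most $2a$. Chernoff's bound shows that all the polynomially many relevant dyadic counts are within a factor two of their means, with the required probability.

The common scale is specified by known weights $\pi_j\ge0$ with sum one. Put $h_\pi=\sum_j\pi_jh_j$. The ideal \emph{calibration function} of sensor $i$ is $f_i=h_\pi\circ h_i^{-1}$, so that all equivalent responses $f_i\circ h_i$ coincide. Equal weights align the sensors to their average, and $\pi_k=1$ pins them to a reference sensor $k$. The \emph{minimax error} is
\begin{equation}\label{risk}
e^*(n,T)=\inf\ \sup\ \max_i\ \sup_{x\in\mathcal X_0}\big(E|\hat f_i(h_i(x))-h_\pi(x)|^2\big)^{1/2}.
\end{equation}
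The infimum is over all, possibly randomized, estimates $\hat f_i$ computed from the readings. The first supremum is over all models satisfying A1)--A3). This criterion measures the error of the calibration curve, and excludes the noise of a later reading to which the curve is applied.

The basic procedure involves a \emph{panel} of $n_0$ auxiliary sensors, a sensor $i$ outside the panel, and a target $y_*$. The target is a combination of readings outside the panel, with nonnegative weights of sum at most one. Its response is denoted by $h_*$. The procedure estimates $h_*\circ h_i^{-1}$.

Choose in the panel disjoint groups $A,B,G_2,\ldots,G_m$ of size $N=\lfloor n_0/(m+2)\rfloor$; for $m\le1$ only $A$ and $B$ are present. Put
\begin{equation}\label{scales}
w=\Lambda\, r(n_0,T),\qquad \rho=w+\frac{3K}{\sqrt N},\qquad R=\frac1{Nw^2}.
\end{equation}
The constants $\Lambda\ge1$, $r_0$, $M_1$ and $C_1$ used in the procedure depend only on $d,s,K$ and are fixed in the analysis. If $r(n_0,T)>r_0$, the procedure returns zero. Otherwise, let $q$ be the least integer with $2q>4s+d$, and cut the record into $4q+1$ consecutive \emph{blocks} of length $\lfloor T/(4q+1)\rfloor$.

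For a group $G$, a level $c\in\mathbb R^d$ and a tolerance $M$, the \emph{window} $\omega_G(t;c,M)$ is the indicator of the event
\begin{equation}\label{window}
|y_G(t)-c|\le(M+H)\rho,\qquad \frac1{|G|}\sum_{j\in G}|y_j(t)|^2\le8H^2.
\end{equation}

Fix an everywhere positive Schwartz function $\psi$ whose Fourier transform is supported in $(-1,1)^d$. One can take the convolution of a Gaussian with $|\phi|^2$, where $\phi\ne0$ has a smooth Fourier transform supported in $(-\frac12,\frac12)^d$. Then
\[ z^\alpha\psi(z)=\int\hat\psi_\alpha(\xi)e^{\iota\xi^\top z}d\xi \]
for smooth functions $\hat\psi_\alpha$ supported in $(-1,1)^d$.

A \emph{round} at level $c$ uses two blocks. The first block provides the centers
\begin{equation}\label{pilot}
c_j=\left[\frac{\sum_t\omega_{B\setminus\{j\}}(t;c,1)\,y_j(t)}{\sum_t\omega_{B\setminus\{j\}}(t;c,1)}\right]_H\ \ (j\in B),\qquad
c_A=\frac{\sum_t\omega_B(t;c,1)\,y_A(t)}{\sum_t\omega_B(t;c,1)}.
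\end{equation}
Here $[\cdot]_H$ is the projection onto the ball of radius $H$ about the origin, and a ratio with zero denominator is set to zero. In the second block, independent vectors $\xi(t)$ are drawn uniformly from $[-1,1]^d$, and the \emph{instruments} $W_\alpha(t)$ are formed as
\begin{align}
\Pi(t)&=\prod_{j\in B}\exp\Big(\frac{\iota\,\xi(t)^\top(c_j-c)}{Nw}\Big)\Big(1+\frac{\iota\,\xi(t)^\top(y_j(t)-c_j)}{Nw}\Big),\label{product}\\
W_\alpha(t)&=\omega_A(t;c_A,M_1)\,V_\alpha(t),\qquad V_\alpha(t)=2^d\,{\rm Re}\{\hat\psi_\alpha(\xi(t))\Pi(t)\}.\label{instr}
\end{align}
For a sequence $Y(t)$, let
\[ S_\alpha[Y]=\frac1{Tw^d}\sum_tW_\alpha(t)Y(t), \]
with the sum over the second block, and let $S[Y]$ collect these values for all $\alpha$.

The procedure has three steps, which use different blocks.

\emph{Step 1 (range).} Let $\gamma=1/(96K^3)$ and $\tau=(\gamma/(K\sqrt d))^d/(2K)$. Call a point $c'$ of the grid $w\mathbb Z^d$ \emph{occupied} if $|y_B(t)-c'|\le2\gamma$ for at least a fraction $\tau$ of the initial block. Let $\mathcal C$ consist of the grid points $c$ with $|c|\le H$ such that all grid points within distance $1/(8K)$ of $c$ are occupied. If $\mathcal C$ is empty, return zero.

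\emph{Step 2 (level).} Run $2q-1$ rounds, each at all levels $c\in\mathcal C$. Let $\tilde h(c)$ be the coordinatewise median of the $2q-1$ values of $[S_0[y_i]/S_0[1]]_H$. For an argument $v$, choose $\hat c\in\mathcal C$ which minimizes $|\tilde h(c)-v|$.

\emph{Step 3 (fit).} Run a last round and use its instruments at level $\hat c$. Consider the residuals
\begin{equation}\label{resid}
\epsilon_{b,P}(t)=y_*(t)-b-P\big(y_i(t)-v,\,y_{G_2}(t),\ldots,y_{G_m}(t)\big).
\end{equation}
Here $b\in\mathbb R^d$, and $P$ is linear in its first argument and affine in each of the others ($P=0$ if $m=0$). Minimize $|S[\epsilon_{b,P}]|$ over all $(b,P)$ with coefficients in $[-C_1,C_1]$, and return the intercept $\hat b(v)$. This is a convex problem of fixed dimension.

\textbf{Remark 1} Products of readings have two roles. In (\ref{resid}), products over independent groups replace powers of a noisy regressor, which would be biased. In (\ref{product}), the product imitates $\exp(\iota\xi^\top(h_B(x(t))-c)/w)$ even when $w$ is far below the noise level $N^{-1/2}$ of $y_B(t)$. The imitation requires $Nw$ to be large, and it multiplies the variance by $e^{CR}$. These two restrictions produce the last two terms of (\ref{rate}).

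\section{Convergence Analysis}

We first record what the choice (\ref{scales}) guarantees. Let $\varepsilon\in(0,1)$ and $C_0\ge1$ be given. If $\Lambda$ is large enough, and $r_0$ is then small enough, the condition $r(n_0,T)\le r_0$ implies
\begin{equation}\label{band}
R\rho^2\le\varepsilon,\qquad e^{C_0R}\le\varepsilon\,Tw^{2s+d}.
\end{equation}
For the first inequality, note that $N\ge n_0/(2m+4)\ge1/((2m+4)r_0)$ and $Nw\ge\Lambda/(2m+4)$, while
\[ R\rho^2\le 2/N+18K^2/(Nw)^2. \]
For the second, put $\Theta=Tn_0^{-s-d/2}$ and $\ell=\log(e+\Theta)$. Then $R\le(2m+4)\ell/\Lambda^2$, so that $e^{C_0R}\le(e+\Theta)^{1/2}$ for large $\Lambda$. On the other hand,
\[ Tw^{2s+d}\ge\Lambda^{2s+d}\max\{1,\Theta\ell^{-s-d/2}\}\ge C^{-1}\Lambda^{2s+d}(e+\Theta)^{1/2}. \]

The constants in the lemmas below do not depend on $\varepsilon$ or $\Lambda$. Their proofs determine $M_1$, $C_0$ and $\varepsilon$. We then fix $\Lambda$, and finally $r_0$. In particular, $N$ and $T$ may be assumed large, and $w$ and $\rho$ small.

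In the lemmas we condition on a signal record which satisfies (\ref{pe}). Since $Tw^d\ge T^{2/(d+2)}$, this inequality applies to every block and every cube of side at least $w/C$. Tiling $\mathcal X$ by cubes gives, for every block, $x'\in\mathbb R^d$ and $w\le a\le1$,
\begin{equation}\label{sum}
\sum_t(1+|x(t)-x'|/a)^{-d-1}\le CTa^d.
\end{equation}

The second condition in (\ref{window}) gives the window Gaussian tails, although the noise has only two moments. The argument is of the self-normalized type \cite{bercu}.

\begin{lemma}\label{l:window}
Let $|G|\in\{N-1,N\}$, $x'\in\mathbb R^d$ and $|h_G(x')-c|\le M\rho$. Then $E\,\omega_G(t;c,M)\ge\frac12$ whenever $|x(t)-x'|\le\sqrt d\rho$. For all $t$,
\[ E\,\omega_G(t;c,M)\le C_M\exp\big(-|x(t)-x'|^2/(C\rho^2)\big), \]
where $C_M$ depends only on $d,K,M$.
\end{lemma}

For a level $c$, define $x_c=h_B^{-1}(c)$, $\zeta(x)=(h_B(x)-c)/w$ and $\zeta_t=\zeta(x(t))$. By A1),
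\begin{equation}\label{bilip}
|x-x_c|/K\le w|\zeta(x)|\le K|x-x_c|.
\end{equation}
Let $p$ be the least even integer with $p\ge s+d+1$. The next lemma shows that, in the mean, the instruments evaluate a kernel at the \emph{noise-free} response.

\begin{lemma}\label{l:product}
Fix centers with $|c_j|\le H$, and let $Q_t=\frac RN\sum_{j\in B}|h_j(x(t))-c_j|^2$. Then
\[ |E\,V_\alpha(t)-\zeta_t^\alpha\psi(\zeta_t)|\le CQ_te^{8dQ_t}(1+|\zeta_t|)^{-p},\qquad E\,V_\alpha(t)^2\le Ce^{CR}. \]
\end{lemma}

The centers (\ref{pilot}) make $Q_t$ small near $x_c$, and the window suppresses its growth elsewhere.

\begin{lemma}\label{l:round}
Let $x_c\in\mathcal X$. There is an event $\mathcal E_c$, determined by the first block of a round, which has probability at least $1-Cw^{2s}$ and on which the following holds. Conditionally on that block, with $\bar\omega_t=E\,\omega_A(t;c_A,M_1)$,
\begin{align}
|E\,W_\alpha(t)-\bar\omega_t\,\zeta_t^\alpha\psi(\zeta_t)|&\le C\varepsilon(1+|\zeta_t|)^{-p},\label{mean}\\
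(Tw^d)^{-2}\sum_tE\,W_\alpha(t)^2&\le Cw^{2s},\label{var}
\end{align}
and $\bar\omega_t\ge\frac12$ whenever $|x(t)-x_c|\le\sqrt dw$.
\end{lemma}

On $\mathcal E_c$, and with the same conditioning, define
\[ L_\alpha(g)=\frac1{Tw^d}\sum_tE\{W_\alpha(t)\}\,g(x(t)), \]
and let $L(g)$ collect these values. By (\ref{mean}), $|E\,W_\alpha(t)|\le C(1+|\zeta_t|)^{-p}$. Hence (\ref{sum}) and (\ref{bilip}) give, for $0\le a\le s$,
\begin{equation}\label{Lup}
|g(x)|\le M(w+|x-x_c|)^a\ \mbox{ on }\mathcal X\quad\Longrightarrow\quad|L(g)|\le CMw^a.
\end{equation}
Suppose that $Y(t)$ is a function of the readings at time $t$ outside $A\cup B$, with mean $g(x(t))$ and $E|Y(t)|^2\le C$. It is independent of $W_\alpha(t)$, and different times are independent, so (\ref{var}) gives
\begin{equation}\label{dev}
E|S[Y]-L(g)|^2\le Cw^{2s}.
\end{equation}

Two more facts are needed. The residual (\ref{resid}) can be made small in the mean, and a smooth function with small instrument moments is itself small near $x_c$.

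\begin{lemma}\label{l:taylor}
Let $u_1,\ldots,u_m$ satisfy A1), let $\|g\|_s<\infty$ and let $x_0\in\mathcal X$. There are $a$-linear maps $P_a$, with coefficients bounded by $C\|g\|_s$, such that on $\mathcal X$
\[ \Big|g(x)-g(x_0)-\sum_{a=1}^mP_a\big(u_1(x)-u_1(x_0),\ldots,u_a(x)-u_a(x_0)\big)\Big|\le C\|g\|_s|x-x_0|^s. \]
\end{lemma}

\begin{lemma}\label{l:coerc}
Let $x_c\in\mathcal X$. On $\mathcal E_c$ one has $L_0(1)\ge1/C$ and, for all $g$ and all $x\in\mathcal X$,
\[ |g(x)|\le C(1+|x-x_c|/w)^s\big(|L(g)|+\|g\|_sw^s\big). \]
\end{lemma}

We can now bound the error of the procedure.

\begin{theorem}\label{t:upper}
Under A1)--A3), the procedure of Section 2 satisfies, for every $x_0\in\mathcal X_0$,
\[ E|\hat b(h_i(x_0))-h_*(x_0)|^2\le C\,r(n_0,T)^{2s}. \]
\end{theorem}
{\bf Proof:} The estimate and its target are bounded by $C$. This settles the case $r(n_0,T)>r_0$, and it allows us to discard events of probability $Cw^{2s}$. Since $1/T\le w^{2s}$, we may fix a signal record satisfying (\ref{pe}). Put $v=h_i(x_0)$.

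\emph{Range.} Call a time of the initial block bad if $|\eta_B(t)|>\gamma$. Each time is bad with probability at most $K^2/(N\gamma^2)\le\tau/2$. By Chebyshev's inequality, the fraction of bad times is below $\tau$, except with probability $C/T$. Condition on an initial block for which this holds.

If $x_{c'}\in\mathcal X$, then (\ref{pe}), applied to a cube of side $\gamma/(K\sqrt d)$ containing $x_{c'}$, gives $|h_B(x(t))-c'|\le\gamma$ for at least a fraction $2\tau$ of the block. So $c'$ is occupied. Conversely, an occupied $c'$ satisfies $|h_B(x(t))-c'|\le3\gamma$ for some $t$. So $x_{c'}$ lies within $3K\gamma=1/(32K^2)$ of $\mathcal X$.

It follows that $\mathcal C$ contains every grid point with $x_c\in[\frac18,\frac78]^d$. If $x_c\notin\mathcal X$, move a coordinate of $x_c$ which is outside $[0,1]$ further out by $1/(16K^2)$, apply $h_B$, and round to the grid. For small $w$ the result is an unoccupied point within $1/(8K)$ of $c$. Thus $x_c\in\mathcal X$ for all $c\in\mathcal C$.

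\emph{Level.} Consider one round at $c\in\mathcal C$. On $\mathcal E_c$, Lemma~\ref{l:coerc} and (\ref{dev}) give $S_0[1]\ge1/C$, except with probability $Cw^{2s}$. By (\ref{Lup}) with $a=1$ and (\ref{dev}), $E|S_0[y_i-h_i(x_c)]|^2\le Cw^2$ there. The projected ratio in Step 2 therefore estimates $h_i(x_c)$ with mean square error at most $Cw^2$.

A coordinate of the median can deviate by a given amount only if $q$ independent rounds do so. Hence $\delta_c=|\tilde h(c)-h_i(x_c)|$ satisfies
\[ \Pr\{\delta_c>\lambda w\}\le C\lambda^{-2q},\qquad\lambda>0. \]
Let $D_c=|x_c-x_0|/w$, and let $c_0$ be a grid point nearest to $h_B(x_0)$. Then $D_{c_0}\le K\sqrt d$, so $c_0\in\mathcal C$. If $\hat c=c$, then
\[ D_cw/K\le|h_i(x_c)-v|\le\delta_c+\delta_{c_0}+K^2\sqrt d\,w. \]
Consequently $\Pr\{\hat c=c\}\le C(1+D_c)^{-2q}$. Since $D_c\ge|c-h_B(x_0)|/(Kw)$ and $2q>4s+d$, summation over the grid yields
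\begin{equation}\label{moment}
E(1+D_{\hat c})^{4s}\le C.
\end{equation}

\emph{Fit.} The last round is independent of $\hat c$. Condition on $\hat c=c$ and on the first block of this round. We may assume that $\mathcal E_c$ occurs. The arguments of $P$ in (\ref{resid}) are independent, so the residual has mean $g_{b,P}(x(t))$, where
\[ g_{b,P}(x)=h_*(x)-b-P\big(h_i(x)-v,h_{G_2}(x),\ldots,h_{G_m}(x)\big). \]
Apply Lemma~\ref{l:taylor} to $h_*$, with $u_1=h_i$ and $u_a=h_{G_a}$ for $a\ge2$. It gives a pair $(b^*,P^*)$ with bounded coefficients and $|g_{b^*,P^*}(x)|\le C|x-x_0|^s$. We choose $C_1$ so that this pair is feasible. By (\ref{Lup}),
\[ |L(g_{b^*,P^*})|\le C(1+D_c)^sw^s. \]

Every feasible residual is a combination, with bounded coefficients, of a fixed number of sequences to which (\ref{dev}) applies. Hence
\[ Z=\sup_{b,P}|S[\epsilon_{b,P}]-L(g_{b,P})|\quad\mbox{satisfies}\quad EZ^2\le Cw^{2s}. \]
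For the minimizer $(\hat b,\hat P)$ we obtain
\[ |L(g_{\hat b,\hat P})|\le C(1+D_c)^sw^s+2Z,\qquad \|g_{\hat b,\hat P}\|_s\le C. \]
Since $\hat P$ is linear in its first argument, $g_{\hat b,\hat P}(x_0)=h_*(x_0)-\hat b$. Lemma~\ref{l:coerc} now gives
\[ |\hat b-h_*(x_0)|\le C(1+D_c)^{2s}(w^s+Z). \]
Squaring and using (\ref{moment}) completes the proof. \QED

\section{Optimality of the Convergence Rate}

\subsection{The Minimax Error}

The lower bounds use the two-point method \cite{tsybakov} in the following form. Suppose that two models generate i.i.d. samples, and that the $\chi^2$ divergence between the laws of one sample satisfies $T\chi^2\le\frac12$. By Pinsker's inequality, the laws of the records are then within $\frac12$ in total variation. If the values of $f_i(v)$ differ by $\Delta$, every estimate has root mean square error at least $\Delta/4$ in one of the two models.

\begin{theorem}\label{t:main}
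For the class defined by A1)--A3), all $n\ge2$, all $T\ge T_0(d)$ and all weights $\pi$,
\[ C^{-1}r(n,T)^s\le e^*(n,T)\le C\,r(n,T)^s. \]
\end{theorem}
{\bf Proof:} \emph{Upper bound.} For $n=2$ the zero estimate suffices. Otherwise, divide the sensors into three parts of size at least $n_0=\lfloor n/3\rfloor$, and split $\sum_j\pi_jy_j$ accordingly into three targets. For each sensor $i$ and each target, some part contains neither $i$ nor the sensors of that target. Take the panel from this part, and let $\hat f_i$ be the sum of the three estimates. Theorem~\ref{t:upper} applies, and $r(n_0,T)\le Cr(n,T)$.

\emph{Lower bound.} Choose $i$ with $\pi_i\le\frac12$, and let the signal be i.i.d. uniform. Let $h_j(x)=x$ for $j\ne i$. Let $h_i$ be one of
\[ h^0(x)=\tfrac14(1,\ldots,1)^\top+\tfrac12x,\qquad h^1(x)=h^0(x)+g(x)e_1. \]
Given the signal, all coordinates of all readings are independent Bernoulli variables with these means.

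To construct $g$, fix an integer $k\ge1$ and divide $\mathcal X_0$ into $(2k)^d$ cubes of side $1/(4k)$, with centers $x_\nu$. Fix a smooth function $0\le\varphi\le1$ supported in $(-\frac12,\frac12)^d$, with $\varphi(0)=1$. Put
\[ g(x)=\delta k^{-s}\sum_\nu a_\nu\,\varphi(4k(x-x_\nu)). \]
We require $g$ to be orthogonal on $\mathcal X$ to all polynomials of degree less than $k$ in each variable. These are $k^d$ linear constraints on the vector $a$. The orthogonal projector onto their solution space has trace at least $(2k)^d/2$, so its diagonal entry at some index $\mu$ is at least $\frac12$. Let $a$ be the corresponding column. Then $|a|\le1$ and $a_\mu\ge\frac12$, so that
\begin{equation}\label{bump}
\tfrac12\delta k^{-s}\le g(x_\mu)\le\delta k^{-s},\qquad\int g^2\le\delta^2k^{-2s-d}.
\end{equation}

For a sufficiently small $\delta\le\frac1{16}$, depending only on $d$ and $s$, both models satisfy A1)--A3). The reading $v=h^1(x_\mu)$ equals $h^0(x_\mu+2g(x_\mu)e_1)$, and both preimages lie in $\mathcal X_0$. Since $f_i(v)=\pi_iv+(1-\pi_i)h_i^{-1}(v)$, the two values of $f_i(v)$ differ by at least $\frac12\delta k^{-s}$.

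Consider one sample, with signal value $x=(x^1,\ldots,x^d)$. All observed bits other than the first coordinate of $y_i$ can be simulated from $n$ independent Bernoulli$(x^l)$ bits for each $l$. Revealing those bits can only increase the divergence. Their law is the same in both models, and the posterior of $x$ depends only on their sums $U=(U_1,\ldots,U_d)$. The conditional mean of the remaining bit lies in $[\frac14,\frac34]$ under $h^0$, and changes by $E\{g(x)|U\}$ under $h^1$. Therefore
\[ \chi^2\le\tfrac{16}3E\big(E\{g(x)|U\}\big)^2=\tfrac{16}3\langle g,\mathcal M^{\otimes d}g\rangle_{L^2(\mathcal X)}, \]
where $\mathcal Mf=E\{E\{f(x^1)|U_1\}|x^1\}$ is the Bernstein--Durrmeyer operator.

We recall its spectrum \cite{derr}. The $l$th posterior moment of $x^1$ is $\prod_{a=1}^l(U_1+a)/(n+1+a)$. Hence $\mathcal M$ does not raise the degree of a polynomial, and it multiplies the leading coefficient in degree $l$ by
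\[ \lambda_l=\prod_{a=1}^{l}\frac{n+1-a}{n+1+a}. \]
Being self-adjoint, $\mathcal M$ has the Legendre polynomials of $[0,1]$ as eigenfunctions, with these eigenvalues. They are nonincreasing and vanish for $l>n$. For $l\le n$,
\[ \lambda_l\le\prod_{a=1}^l\Big(1-\frac a{n+1}\Big)\le e^{-l^2/(4n)}. \]
The orthogonality of $g$ and (\ref{bump}) give $T\chi^2\le6\delta^2\,Tk^{-2s-d}\lambda_k$.

Take $k=\lceil6/r(n,T)\rceil\le9/r(n,T)$. Depending on which term of (\ref{rate}) is largest, one of the following holds:
\[ k^{2s+d}\ge T,\qquad k^2\ge4n\log(e+Tn^{-s-d/2}),\qquad k>n. \]
In each case $Tk^{-2s-d}\lambda_k\le1$. So $T\chi^2\le\frac12$, and $e^*(n,T)\ge\delta k^{-s}/8$. \QED

Thus a small error $e_0$ requires at least of order $e_0^{-1/s}$ sensors. For $n$ between this order and $e_0^{-2/s}$, the necessary record length grows exponentially in $e_0^{-2/s}/n$.

\textbf{Remark 2} Positive correlation of the signal, which supplies the instruments in \cite{ssj}, does not by itself remove the term $n^{-s}$. In the last construction take $d=1$, $k=n+3$, and the stationary Markov signal with transition density $1+\frac12(2x-1)(2x'-1)$. Its lag-one covariance is positive. The density lies in $[\frac12,\frac32]$, so Chernoff's bound again gives A3) for large $T$. Expand the probability of any record in the factors $g(x(t))$. Each such factor is multiplied by a polynomial in $x(t)$ of degree at most $n+2$, and so integrates to zero. The two models therefore have identical laws for every $T$.

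\subsection{Comparison with Micro Calibration}

The lower bound above uses noise which depends on the signal. The following bound shows that a large network is necessary for the micro calibration rate even under the simplest noise model.

\begin{theorem}\label{t:gauss}
Let $n\ge2$ and $T\ge T_0(d)$. If the class in (\ref{risk}) is restricted to standard Gaussian noise independent of the signal, the minimax error is still at least $C^{-1}(Tn^{d/2})^{-s/(2s+2d)}$.
\end{theorem}
{\bf Proof:} Take an i.i.d. uniform signal and $\pi_i\le\frac12$. In the first model all responses are the identity. In the second, $h_i(x)=x+g(x)e_1$, where $g(x)=\delta k^{-s}\varphi(4k(x-x_*))$ and $x_*$ is the center of $\mathcal X$. At $v=x_*+g(x_*)e_1$ the calibration functions differ by at least $\frac12\delta k^{-s}$.

The likelihood ratio of one pair $(x,y)$, where $y$ collects the $n$ readings, is
\[ \mathcal L=\exp\big(g(x)e_1^\top(y_i-x)-g(x)^2/2\big). \]
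It equals one outside the support of $g$. Under the first model,
\[ E(\mathcal L-1)^2=\int(e^{g^2}-1)\le2\delta^2k^{-2s-d}. \]
In that model the posterior of $x$ is a Gaussian with covariance $I/n$, truncated to $\mathcal X$. Its density on $\mathcal X_0$ is at most $Cn^{d/2}$. Indeed, in each coordinate, a move of at most $1/(4\sqrt n)$ towards the Gaussian mean stays in $[0,1]$ and reduces the density by at most a constant factor. By the Cauchy--Schwarz inequality,
\[ \chi^2=E\big(E\{\mathcal L-1|y\}\big)^2\le\sup_y\Pr\{g(x)\ne0|y\}\;E(\mathcal L-1)^2\le C\delta^2n^{d/2}k^{-2s-2d}. \]
Take $k=\lceil(Tn^{d/2})^{1/(2s+2d)}\rceil$ and a small constant $\delta$. \QED

Let $e^\circ(n,T)$ be the minimax error (\ref{risk}) when $x(t)$ is observed as well.

\begin{corollary}
Under A1)--A3), with $n\ge2$ and $T\ge T_0(d)$, the error $e^\circ(n,T)$ is of order $T^{-s/(2s+d)}$. Along any sequence of such pairs $(n,T)$, the ratio $e^*/e^\circ$ is bounded if and only if $T^{2/(2s+d)}/n$ is bounded. Both statements remain true if the noise is known to be standard Gaussian.
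\end{corollary}
{\bf Proof:} When $x(t)$ is known, append $T$ noiseless virtual sensors with the identity response and zero weight. Theorem~\ref{t:main} then gives the upper bound on $e^\circ$. For the lower bound, use the models of Theorem~\ref{t:gauss} with $\chi^2=E(\mathcal L-1)^2$ and $k=\lceil T^{1/(2s+d)}\rceil$.

If $T^{2/(2s+d)}/n$ is bounded, so is $r(n,T)T^{1/(2s+d)}$. Conversely, Theorem~\ref{t:gauss} gives
\[ e^*/e^\circ\ge C^{-1}\big(T^{2/(2s+d)}/n\big)^{sd/(4s+4d)}. \]
This proves both directions, for either noise class. \QED

\section{Lossy Networks and Spatially Varying Signals}

\subsection{Communication Requirements and Errors}

The lower bounds allow all readings to be collected in one place. The algorithm does not need this. In the next theorem packets contain real numbers, and delivery delays are allowed.

\begin{theorem}\label{t:net}
Let A1)--A3) hold, let $T\ge T_0(d)$, and let the directed communication graph be strongly connected, with error-free links. The error bound $Cr(n,T)^s$ is attained with an expected load of at most $C(\log T)^{d/2}$ numbers per link and sample, averaged over the record. If $n\ge T^{2/(2s+d)}$, the load is at most $C$.

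If instead each packet arrives independently with probability at least $p_0$ and is otherwise lost, the same holds with the load multiplied by $Cp_0^{-1}\log(nT)$.
\end{theorem}
{\bf Proof:} Fix a node, a spanning tree directed towards it, and a spanning tree directed away from it. A sum or product of local terms can be accumulated along the first tree and distributed along the second, at a cost of $C$ numbers per link.

Each sample requires $\xi(t)$ and a fixed number of sums: the group averages, the sums of squares in (\ref{window}), and the three targets. A sensor $j\in B$ obtains its own window in (\ref{pilot}) by subtracting its own terms. It therefore knows $c_j$ and its factor in (\ref{product}). Every node can compute $\mathcal C$ and $c_A$.

The product (\ref{product}) is needed only when $\omega_A(t;c_A,M_1)=1$. Apply Lemma~\ref{l:window} with $x'=h_A^{-1}(c_A)$, and then (\ref{sum}). Whatever the value of $c_A$, the product is needed at most $CT\rho^d$ times in expectation. There are at most $Cw^{-d}$ levels. So the expected number of products per sample is at most
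\[ C(\rho/w)^d\le C(1+R)^{d/2}\le C\log^{d/2}(e+Tn_0^{-s-d/2}). \]
Failure of (\ref{pe}) adds at most $Cw^{-d}/T\le C$. Sensor $i$ performs the rest of Steps 2 and 3 locally.

At most $CnT^2$ packets are needed in total. If each is repeated $Cp_0^{-1}\log(nT)$ times, all arrive except with probability $1/T$. The estimates are bounded, so this event adds at most $C/T$ to the mean square error. \QED

For direct links of the kind considered in \cite{ssj}, with both outages and additive noise, no repetition is needed.

\begin{corollary}
Let A1)--A3) hold. Suppose that node $i$ receives $u_{ij}(t)(y_j(t)+\nu_{ij}(t))$ from each neighbor $j\in\mathcal N_i$. Here $u_{ij}(t)$ is Bernoulli with known mean $p_{ij}\ge1/K$, and $\nu_{ij}(t)$ has zero mean and $E|\nu_{ij}(t)|^2\le K^2$. These variables are mutually independent and independent of the signal and the readings. If $\pi$ is supported on $\mathcal N_i\cup\{i\}$, node $i$ can estimate $f_i$ on its own with error at most $Cr(|\mathcal N_i|+1,T)^s$.
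\end{corollary}
{\bf Proof:} After division by $p_{ij}$, the received values satisfy (\ref{model}) and A2), with the same responses and a larger $K$. Apply Theorem~\ref{t:main} to these values and $y_i$. \QED

\subsection{Spatially Varying Signals}

Signals which differ from node to node were left as an open direction in \cite{ssj}. Two such situations reduce to the results above.

The first is the subspace model of \cite{balnow}, now with nonlinear sensors. Scalar sensors read $g_j(a_j^\top x(t))+\eta_j(t)$, where $x(t)$ contains the amplitudes of $d$ spatial modes and the vectors $a_j$ are known.

\begin{corollary}
Let the $g_j$ satisfy A1) in dimension one, with the derivative and H\"older bounds valid on all of $\mathbb R$, and let A2) and A3) hold. Suppose that the sensors form $n$ bundles of size $d$, and that the matrix $A_k$ with rows $a_j^\top$ from bundle $k$ satisfies $\|A_k\|,\|A_k^{-1}\|\le K$. Suppose that one known bundle is calibrated, so that its $g_j$ are the identity. Then each bundle can estimate the map from its noise-free readings to $x\in\mathcal X_0$ with error at most $Cr(n,T)^s$.
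\end{corollary}
{\bf Proof:} Multiply the readings of an uncalibrated bundle by $A_k^\top$. As in \cite{jn}, the resulting response $\sum_ja_jg_j(a_j^\top x)$ is strongly monotone, here with constant $K^{-3}$. It satisfies A1) with a larger $K$. Multiply the readings of the calibrated bundle by $A_k^{-1}$, and give it weight one. Theorem~\ref{t:main} applies to the $n$ bundles. \QED

In the second situation the field consists of a common level $x(t)$ and local fluctuations shared by nearby sensors. Then $h_j(x)$ is the mean reading at level $x$, and the fluctuations make the noise spatially dependent. We weaken A2) as follows.

A2') Given the signal, the noise has the moments in A2) and is independent over time. There is a known undirected graph, with degrees less than $\Delta\le n$, such that disjoint sets of sensors joined by no edge have independent noise.

\begin{corollary}
Under A1), A2') and A3), the calibration functions can be estimated with error at most $Cr(\lfloor n/\Delta\rfloor,T)^s$.
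\end{corollary}
{\bf Proof:} We may assume $\lfloor n/\Delta\rfloor\ge4$. For a pair $(i,j)$, delete both sensors and their neighbors. A greedy choice among the rest gives a panel of $\lfloor n/\Delta\rfloor-2$ pairwise nonadjacent sensors. At a fixed time, the proof of Theorem~\ref{t:upper} uses only that the panel sensors are independent of each other and of $(y_i,y_*)$. It therefore applies with $y_*=y_j$. Average the estimates with weights $\pi_j$. \QED

\section{Conclusion}

For smooth, strongly monotone sensors with conditionally independent noise of bounded variance and a persistently exciting signal, the order of the minimax error of blind calibration has been determined as a function of network size and record length. Network size turns out to be a resource for which, in the worst case, time cannot substitute. A network with at least of order $T^{2/(2s+d)}$ sensors is as accurate as calibration against known stimuli, up to a constant factor. For a fixed network, the worst-case error stops at order $n^{-s}$. One instrumental variable algorithm attains the optimal order in all regimes, using only sums and products of local quantities.

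The constants have not been optimized, and the algorithm has not been tested numerically. Adaptation to unknown smoothness and an implementation by gossip remain open. So do the exact rate in small networks when the noise is independent of the signal, and the optimal rates for the spatially varying models of Section 5.

\section{Appendix}

\subsection{Proof of Lemma 1}

Put $N'=|G|\ge N/2$. Since $E|y_j(t)|^2\le2H^2$, the second condition in (\ref{window}) fails with probability at most $\frac14$. Also
\[ \Pr\{|\eta_G(t)|>\rho\}\le K^2/(N'\rho^2)\le\tfrac14. \]
If $|x(t)-x'|\le\sqrt d\rho$ and $|\eta_G(t)|\le\rho$, then $|y_G(t)-c|\le(M+K\sqrt d+1)\rho\le(M+H)\rho$. This proves the first claim.

For the second, let $a=|h_G(x(t))-c|-(M+H)\rho$ and suppose that $a>0$. Let $X_j$ be the component of $\eta_j(t)$ in the direction of $c-h_G(x(t))$. On the event (\ref{window}),
\[ \sum_jX_j\ge N'a,\qquad\sum_jX_j^2\le2\sum_j\big(|y_j(t)|^2+H^2\big)\le18H^2N'. \]
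For all real $u$ one has $e^{u-u^2}\le1+u+u^2$. (For $|u|\le1$ use $e^u\le1+u+u^2$; otherwise the left side is at most one and the right side at least one.) Hence $E\exp(\lambda X_j-\lambda^2X_j^2)\le e^{\lambda^2H^2}$. By independence and Markov's inequality, with $\lambda=a/(38H^2)$,
\[ E\,\omega_G\le\exp\big(-N'(\lambda a-19\lambda^2H^2)\big)=\exp\big(-N'a^2/(76H^2)\big). \]
With $a_+=\max\{a,0\}$ in place of $a$, this holds for all $t$. Finally, $N'\rho^2\ge1$ and $a\ge|x(t)-x'|/K-(2M+H)\rho$, so that
\[ N'a_+^2\ge\frac{|x(t)-x'|^2}{2K^2\rho^2}-(2M+H)^2. \]
This gives the stated bound.

\subsection{Proof of Lemma 2}

Put $a_j=(h_j(x(t))-c_j)/(Nw)$, so that $Q_t=\sum_j|a_j|^2$. The factors of $\Pi(t)$ are affine in independent readings. Therefore
\[ E\{\Pi(t)\,|\,\xi(t)=\xi\}=e^{\iota\xi^\top\zeta_t}F(\xi),\qquad F(\xi)=\prod_{j\in B}(1+\iota\xi^\top a_j)e^{-\iota\xi^\top a_j}. \]
It follows that
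\begin{equation}\label{fourier}
E\,V_\alpha(t)-\zeta_t^\alpha\psi(\zeta_t)={\rm Re}\int\hat\psi_\alpha(\xi)(F(\xi)-1)e^{\iota\xi^\top\zeta_t}d\xi.
\end{equation}

For complex $z$, let $\theta(z)=(1+z)e^{-z}-1$. The power series gives $|\theta(z)|\le|z|^2$ for $|z|\le1$. For all $z$,
\[ |1+\theta(z)|^2=(1+2\,{\rm Re}\,z+|z|^2)e^{-2\,{\rm Re}\,z}\le e^{|z|^2}. \]
The two bounds together give $1+|\theta(z)|\le e^{2|z|^2}$. Thus, for complex $\xi$ whose coordinates have modulus at most two,
\[ |F(\xi)-1|\le\prod_j\big(1+|\theta(\iota\xi^\top a_j)|\big)-1\le e^{8dQ_t}-1\le8dQ_te^{8dQ_t}. \]
By Cauchy's estimates, the derivatives of $F-1$ up to order $p$ are bounded on $[-1,1]^d$ by $CQ_te^{8dQ_t}$. Integrating by parts $p$ times in (\ref{fourier}) proves the first claim.

For the second, use $E|y_j(t)-c_j|^2\le C$ and independence:
\[ E\{|\Pi(t)|^2\,|\,\xi(t)\}\le\big(1+C/(Nw)^2\big)^N\le e^{CR}. \]

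\subsection{Proof of Lemma 3}

For $j\in B$ and large $N$, we have $|h_{B\setminus\{j\}}(x_c)-c|\le2H/(N-1)\le\rho$. So Lemma~\ref{l:window} applies, with $x'=x_c$ and $M=1$, to every window in (\ref{pilot}).

Let $\omega(t)$ be the window which defines $c_j$. It is independent of $y_j(t)$. Put
\[ D=\frac1{T\rho^d}\sum_t\omega(t),\qquad J=\frac1{T\rho^d}\sum_t\omega(t)\big(y_j(t)-h_j(x_c)\big). \]
Some cube of side $\rho$ in $\mathcal X$ contains $x_c$. Hence Lemma~\ref{l:window}, (\ref{pe}) and (\ref{sum}) give
\[ ED\ge1/C,\qquad|EJ|\le C\rho,\qquad E(D-ED)^2+E|J-EJ|^2\le C/(T\rho^d). \]
In particular, $D\ge ED/2$ except with probability $C/(T\rho^d)$. The projection in (\ref{pilot}) does not increase the error, and it bounds the error by $2H$. Therefore
\begin{equation}\label{cj}
|c_j-h_j(x_c)|\le C\rho+Z_j,\qquad EZ_j^2\le C/(T\rho^d).
\end{equation}

For $c_A$ the same computation applies. Since $E|\eta_A(t)|^2\le\rho^2$, it now gives $E|J-EJ|^2\le C\rho^2/(T\rho^d)$. By Chebyshev's inequality, there is a constant $M_1$ such that
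\begin{equation}\label{good1}
|c_A-h_A(x_c)|\le M_1\rho,
\end{equation}
except with probability $C/(T\rho^d)$. By Markov's inequality,
\begin{equation}\label{good2}
\frac RN\sum_{j\in B}Z_j^2\le\varepsilon,
\end{equation}
except with probability $CR/(\varepsilon T\rho^d)$. Let $\mathcal E_c$ be the event that (\ref{good1}) and (\ref{good2}) hold. By (\ref{band}), its complement has probability at most $Cw^{2s}$.

On $\mathcal E_c$, put $\sigma_t=|x(t)-x_c|/\rho$. From (\ref{cj}), (\ref{good2}), A1) and $R\rho^2\le\varepsilon$ we get
\[ Q_t\le C\varepsilon(1+\sigma_t^2). \]
By (\ref{good1}) and Lemma~\ref{l:window}, $\bar\omega_t\le Ce^{-\sigma_t^2/C}$, and $\bar\omega_t\ge\frac12$ for $\sigma_t\le\sqrt d$. If $\varepsilon$ is below a suitable constant, it follows that $\bar\omega_tQ_te^{8dQ_t}\le C\varepsilon$ for all $t$. The window on $A$ is independent of $V_\alpha(t)$, so Lemma~\ref{l:product} gives (\ref{mean}).

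The same independence, together with (\ref{sum}) and $\rho/w=1+3K\sqrt R$, gives
\[ (Tw^d)^{-2}\sum_tE\,W_\alpha(t)^2\le\frac{Ce^{CR}(\rho/w)^d}{Tw^d}\le\frac{Ce^{C_0R}}{Tw^d} \]
for a constant $C_0\ge1$. With this $C_0$ in (\ref{band}), we obtain (\ref{var}).

\subsection{Proof of Lemma 4}

For $m=0$ the claim is the Lipschitz property of $g$. For $m\ge1$, let $J_a$ be the Jacobian of $u_a$ at $x_0$. By A1), $\|J_a^{-1}\|\le K$. The function $\tilde u_a(x)=J_a^{-1}(u_a(x)-u_a(x_0))$ satisfies $\|\tilde u_a\|_s\le C$, and its Taylor expansion at $x_0$ starts with $x-x_0$.

Put $g_1=g-g(x_0)$. Suppose that $\|g_a\|_s\le C\|g\|_s$ and that the Taylor expansion of $g_a$ at $x_0$ has no terms of degree below $a$. Write its term of degree $a$ as $\tilde P_a(x-x_0,\ldots,x-x_0)$, where $\tilde P_a$ is $a$-linear with coefficients bounded by $C\|g\|_s$. Set
\[ g_{a+1}=g_a-\tilde P_a(\tilde u_1,\ldots,\tilde u_a). \]
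The norm $\|\cdot\|_s$ is submultiplicative up to a constant, so $g_{a+1}$ has the same two properties with $a+1$ in place of $a$. After $m$ steps, Taylor's theorem gives $|g_{m+1}(x)|\le C\|g\|_s|x-x_0|^s$. Absorbing the matrices $J_l^{-1}$ into $\tilde P_a$ gives $P_a$.

\subsection{Proof of Lemma 5}

It suffices to treat scalar $g$. Define the matrix $\Gamma$ by $\Gamma_{\alpha\beta}=L_\alpha(\zeta^\beta)$. For a real vector $b=(b_\beta)$, let $\phi_b(z)=\sum_\beta b_\beta z^\beta$. By (\ref{mean}), (\ref{sum}) and (\ref{bilip}),
\begin{equation}\label{gram}
b^\top\Gamma b\ge\frac1{Tw^d}\sum_t\bar\omega_t\psi(\zeta_t)\phi_b(\zeta_t)^2-C\varepsilon|b|^2.
\end{equation}
All terms of the sum are nonnegative. Take a cube $\mathcal Q\subset\mathcal X$ of side $w$ containing $x_c$. For $x(t)\in\mathcal Q$ we have $\bar\omega_t\ge\frac12$ and $|\zeta_t|\le K\sqrt d$, and hence $\psi(\zeta_t)\ge1/C$.

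The image under $\zeta$ of the ball of radius $w/4$ about the center of $\mathcal Q$ contains a ball of radius $1/(4K)$. The latter lies in $\{|z|\le K\sqrt d\}$. By compactness, the maximum of $|\phi_b|$ on any such ball is at least $|b|/C$. On $\mathcal Q$, the function $\phi_b\circ\zeta$ has Lipschitz constant at most $C|b|/w$. So $|\phi_b\circ\zeta|\ge|b|/C$ on a subcube of side $w/C$.

By (\ref{pe}), the first term on the right of (\ref{gram}) is therefore at least $|b|^2/C$. For a sufficiently small constant $\varepsilon$ we obtain $b^\top\Gamma b\ge|b|^2/C$. Hence $\|\Gamma^{-1}\|\le C$ and $L_0(1)=\Gamma_{00}\ge1/C$.

Now apply Lemma~\ref{l:taylor} at $x_c$, with all $u_a=h_B$. It gives a vector $b$ such that
\[ |g(x)-\phi_b(\zeta(x))|\le C\|g\|_s|x-x_c|^s\quad\mbox{on }\mathcal X. \]
By (\ref{Lup}), $|L(g)-\Gamma b|\le C\|g\|_sw^s$, and so $|b|\le C(|L(g)|+\|g\|_sw^s)$. Finally,
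\[ |g(x)|\le C|b|(1+|\zeta(x)|)^m+C\|g\|_s|x-x_c|^s, \]
and (\ref{bilip}) gives the claim.

\end{document}
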